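# Strength of the band-centre singularity in homogeneous multi-parametric Gaussian ensembles with chiral symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level density of a chiral random matrix can diverge at zero energy. We ask how strong the divergence can be made by choosing the ensemble parameters. We consider a square off-diagonal block with independent real or complex Gaussian elements, whose means and variances have a symmetry group transitive on rows and on columns. The mean fraction of positive levels below $e$ is then at most $\kappa\ln\Gamma/\Gamma^2$, where $\Gamma=\ln(\sigma/e)\ge2$, $\sigma^2$ is the largest variance and $\kappa$ is an absolute constant. Dyson's chain attains $1/\Gamma^2$, so it is extremal up to the factor $\ln\Gamma$. For connected $d$-dimensional bipartite lattices with two sites per cell and finite-range Gaussian hopping, we obtain the further bound $\Gamma^{-1-d/2}$ in infinite volume, up to a power of $\ln\Gamma$. This excludes a Dyson singularity for $d\ge3$, at any nonzero disorder.

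## I. Introduction

Chiral symmetry singles out one energy. Levels come in pairs $\pm e$, and disorder, which smooths the spectrum elsewhere, can pile them up at $e=0$. Mondal and Shukla [1] studied chiral ensembles in which every element of the off-diagonal block has its own mean and variance. They argued that the local statistics is governed by a single complexity parameter. That parameter requires the level density $R_1(e)$ as an input, and they computed it numerically. Three of their four ensembles show a peak at $e=0$, whose strength they relate to the sparsity of the block. This suggests an extremal question: with all the means and variances available, how strong can the peak be made?

The known results concern particular geometries. Let $\mathcal N(e)$ be the mean fraction of positive levels below $e$, and let $\Gamma=\ln(1/e)$ in units of the disorder. For a chain, Dyson [2] found $\mathcal N\propto\Gamma^{-2}$, and this has been proved for general hopping laws [3,4]. In two dimensions, field theory and a random-surface argument predict the much smaller value $\exp(-c\Gamma^{x})$, with $x=1/2$ in [5] and $x=2/3$ in [6].

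Rigorous results beyond one dimension are far weaker. The Wegner estimate for random hopping degenerates at $e=0$ [7]. The determinant argument of Craig and Simon [8] gives $\mathcal N\le c/\Gamma$. Outside perturbative regimes such as strong dimerization, we know of no earlier bound with a larger exponent, even for the square or cubic lattice. Estimates of small singular values for matrices with a variance profile [9–11] are designed for a growing number of random elements per row.

We answer the question, up to a factor $\ln\Gamma$, for *homogeneous* Gaussian ensembles with a square block. These are the ensembles in which all rows are equivalent by symmetry, and so are all columns. We show that:

(i) Each of them obeys $\mathcal N\le\kappa\ln\Gamma/\Gamma^2$, whatever its size, hopping range, geometry or means.

(ii) On connected $d$-dimensional lattices with two sites per cell and finite-range random hopping, the exponent is also at least $1+d/2$.

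(iii) Without homogeneity the order $1/\Gamma$ can be reached.

The argument rests on the fact that, in almost every sample, a diagonal similarity transformation removes the very small singular values of the block. The logarithm of this transformation plays the role of the random surface proposed in [6]. We need not know its distribution, because it cancels on averaging over the symmetry group. What remains is a fluctuation of central-limit size, and this produces Dyson's exponent.

Section II introduces the ensembles and the transformation. Section III derives (i). Section IV turns to specific ensembles and to (ii) and (iii), and section V lists open questions. The longer derivations are in three appendices.

## II. Multi-parametric Gaussian ensembles with chirality and homogeneity

### A. Matrix representation

As in [1], let

$$H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},\qquad C_{kl}=\sum_{s=1}^{\beta}i^{s-1}C_{kl;s},\qquad \beta=1,2. \tag{1}$$

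The block $C$ is $N\times N$ throughout. The components $C_{kl;s}$ are independent real Gaussians with means $b_{kl;s}$ and variances $h_{kl;s}\ge0$. We assume $\sigma^2=\max h_{kl;s}>0$. The levels of $H$ are $\pm e_j$, where $e_1\le\dots\le e_N$ are the singular values of $C$. With $\langle\cdot\rangle$ the ensemble average, we put

$$\mathcal N(e)=\frac1N\big\langle\#\{j:e_j\le e\}\big\rangle .$$

Consider the group of pairs $(a,a')$ of row and column permutations that leave $h$ and $b$ unchanged. The ensemble is **homogeneous** if this group is transitive on the rows and transitive on the columns.

Let $G=C^{-1}$. For a row set $I$ and a column set $J$ of equal size, $C^{IJ}$ denotes $C$ with these rows and columns deleted, and $G_{JI}$ is the submatrix of $G$ with rows $J$ and columns $I$. Jacobi's identity reads

$$|\det G_{JI}|=|\det C^{IJ}|/|\det C| . \tag{2}$$

For a square matrix $W$ and diagonal matrices $x,y$, the Cauchy–Binet formula gives

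$$\det(1+xW^\dagger yW)=\sum_{|I|=|J|}x^Iy^J\,|\det W_{JI}|^2,\qquad x^I=\prod_{m\in I}x_m . \tag{3}$$

Empty determinants equal one. We also write $\phi(I)=\sum_{m\in I}\phi_m$.

### B. Removal of small levels by an imaginary gauge transformation

For an $M\times M$ matrix $W$ and $\phi\in\mathbb R^M$, define

$$W^\phi_{mm'}=\exp(\phi_{m'}-\phi_m)\,W_{mm'},\qquad Z_W(\eta)=\inf_\phi\det\big[1+\eta^2(W^\phi)^\dagger W^\phi\big].$$

The principal minors of $W^\phi$ do not depend on $\phi$. They turn out to control all the other minors, once $\phi$ is well chosen.

**Lemma 1.** *For every complex $M\times M$ matrix $W$ and every $\eta>0$,*

$$Z_W(\eta)\le(1+\eta)^M\sum_{T}\eta^{|T|}\,|\det W_{TT}|^2, \tag{4}$$

*where $T$ runs over the subsets of $\{1,\dots,M\}$.*

The proof is in appendix A. It adapts Gurvits's capacity method [12], in the two-family form of Anari and Oveis Gharan [13], and uses a contraction of Lieb–Sokal type [14]. We need a loss per index that tends to one as $\eta\to0$, which eq. (4) provides. The related comparison of $\inf_\phi\|W^\phi\|$ with gauge-invariant quantities is familiar in control theory [15].

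We now mark $M$ distinct elements $(k_m,l_m)$ of $C$ and form the matrix $\mathcal G_{mm'}=G_{l_mk_{m'}}$. The next lemma does not need homogeneity.

**Lemma 2.** *Suppose that the marked elements include the diagonal of $C$, and that each has a component of variance at least one. Then $C$ is almost surely invertible, and for $0<\eta\le1$,*

$$\big\langle Z_{\mathcal G}(\eta)^{1/4}\big\rangle\le\exp(4M\eta^{1/4}). \tag{5}$$

*In particular,*

$$\Big\langle\inf_\phi\|\mathcal G^\phi\|^{1/2}\Big\rangle\le\exp(4)\,M^2 . \tag{6}$$

*Proof.* The polynomial $\Delta=\det C$ is affine in each element and contains $\prod_kC_{kk}$ with coefficient one. Hence $\Delta\ne0$ almost surely.

Adding $z_m$ to the $m$-th marked element, for every $m$, multiplies $\Delta$ by $\det(1+z\mathcal G)$, where $z=\mathrm{diag}(z_m)$. Therefore $\det\mathcal G_{TT}=\partial_T\Delta/\Delta$, where $\partial_T$ differentiates once in each element of $T$.

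A component of variance at least one has density at most one. So a marked element $\xi$ satisfies, for every complex $\zeta$,

$$\langle|\xi-\zeta|^{-1/2}\rangle\le\int_{-1/2}^{1/2}|t|^{-1/2}\,dt<3 .$$

This is the usual fractional-moment estimate [16]. If $\partial_T\Delta$ is not almost surely zero, choose $m\in T$ and write

$$\frac{\partial_T\Delta}{\Delta}=\frac{\partial_m\Delta}{\Delta}\cdot\frac{\partial_{T\setminus m}(\partial_m\Delta)}{\partial_m\Delta}.$$

As a function of the $m$-th marked element $\xi$, the first factor has the form $1/(\xi-\zeta)$ and the second is constant. Averaging over $\xi$ and repeating with $\partial_m\Delta$ gives $\langle|\det\mathcal G_{TT}|^{1/2}\rangle\le3^{|T|}$.

The fourth root is subadditive, so eq. (4) yields

$$\langle Z_{\mathcal G}(\eta)^{1/4}\rangle\le(1+\eta)^{M/4}(1+3\eta^{1/4})^M,$$

which implies eq. (5). For eq. (6), take $\eta=M^{-4}$ and use $Z_{\mathcal G}(\eta)\ge\eta^2\inf_\phi\|\mathcal G^\phi\|^2$. ∎

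### C. Fluctuations of the minors

The second ingredient also holds for arbitrary $h$ and $b$.

**Lemma 3.** *Let $P$ be a fixed nonnegative linear combination of squared moduli of minors of $C$, not almost surely zero. Then, with an absolute constant $\kappa_0$,*

$$\big\langle\exp[\lambda(\ln P-\langle\ln P\rangle)]\big\rangle\le\exp(\kappa_0\lambda^2N),\qquad|\lambda|\le1/8 . \tag{7}$$

This is the standard row-by-row martingale argument for a log-determinant. It is given in appendix B.

## III. Spectral statistics at the band centre

### A. The lowest levels

For $1\le n\le N$, let $S_n=n[1+\ln(N/n)]$. Then $\binom Nn\le\exp S_n$ and $1\le S_n\le N$.

**Theorem 1.** *There are absolute constants $\kappa$ and $t_0\ge1$ with the following property. For every homogeneous ensemble (1), every $1\le n\le N$ and every $t\ge t_0$,*

$$\mathrm{Prob}\Big[\sum_{j=1}^n\ln\frac{\sigma}{e_j}\ge t\sqrt{NS_n}\Big]\le\exp(-tS_n/16). \tag{8}$$

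*Moreover, whenever $\Gamma=\ln(\sigma/e)\ge2$,*

$$\mathcal N(e)\le\kappa\,\frac{\ln\Gamma}{\Gamma^2}. \tag{9}$$

Of all the ensemble parameters, only $\sigma$ appears. The case $n=1$ says that the lowest level exceeds $\sigma\exp[-t\sqrt{N(1+\ln N)}]$ with probability at least $1-N^{-t/16}$.

*Proof of eq. (8).* Rescale so that $\sigma=1$. The elements having a component of unit variance form a set invariant under the symmetry group. By transitivity, they are the edges of a regular bipartite graph. By König's theorem this graph has a perfect matching. Relabel the columns so that the matching is the diagonal, and mark only the diagonal. Lemma 2 then applies with $M=N$ and $\mathcal G=G$.

For $|I|=|J|=n$, let $X_{IJ}=\ln|\det G_{JI}|$. We omit the pairs whose minor is almost surely zero. Keeping one term of eq. (3), we have for every $\phi$

$$X_{IJ}+\phi(I)-\phi(J)\le n\ln\frac1\eta+\frac12\ln\det\big[1+\eta^2(G^\phi)^\dagger G^\phi\big].$$

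Keep the sample and $\phi$ fixed, replace $(I,J)$ by $(aI,a'J)$, and average over the symmetry group. By transitivity, both $\phi(aI)$ and $\phi(a'J)$ average to $(n/N)\sum_k\phi_k$, so they cancel. We may then take the infimum over $\phi$:

$$\operatorname*{avg}_{(a,a')}X_{aI,a'J}\le n\ln\frac1\eta+\frac12\ln Z_G(\eta).$$

All terms on the left have the same ensemble mean. Jensen's inequality and eq. (5), with $\eta=(n/N)^4$, give

$$\langle X_{IJ}\rangle\le4n\ln(N/n)+8n\le8S_n . \tag{10}$$

By eq. (2), $2X_{IJ}$ is the difference of two logarithms covered by Lemma 3. The Cauchy–Schwarz inequality therefore gives, for $0<\lambda\le1/8$,

$$\langle\exp(\lambda X_{IJ})\rangle\le\exp(8\lambda S_n+\kappa_0\lambda^2N).$$

Let $\Theta_n=\sum_{j\le n}\ln(1/e_j)$. By eq. (3), $\sum_{I,J}\exp(2X_{IJ})$ is the $n$-th elementary symmetric function of the $e_j^{-2}$, so it is at least $\exp(2\Theta_n)$. The sum has at most $\exp(2S_n)$ terms. Hence $\Theta_n\le S_n+\max X_{IJ}$, and

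$$\langle\exp(\lambda\Theta_n)\rangle\le\exp(2S_n+9\lambda S_n+\kappa_0\lambda^2N).$$

Choose $\lambda=\frac18\sqrt{S_n/N}$. The right side is then at most $\exp[(4+\kappa_0)S_n]$. Markov's inequality gives eq. (8) with $t_0=16(4+\kappa_0)$. ∎

### B. Integrated level density

*Proof of eq. (9).* Again let $\sigma=1$. If $e_n\le e$, then $\Theta_n\ge n\Gamma=t\sqrt{NS_n}$, where

$$t^2=\frac{(n/N)\,\Gamma^2}{1+\ln(N/n)} .$$

Suppose $n/N\ge4t_0^2\ln\Gamma/\Gamma^2$. Then $N/n\le\Gamma^2$, so $1+\ln(N/n)\le4\ln\Gamma$ and $t\ge t_0$. Also $tS_n\ge n\Gamma/\sqrt N$. Using $\exp(-x)\le2/x^2$ in eq. (8), we get

$$\mathrm{Prob}[e_n\le e]\le\frac{512\,N}{n^2\Gamma^2}.$$

For smaller $n$ we bound the probability by one. Summing over $n$ and dividing by $N$,

$$\mathcal N(e)\le\frac{4t_0^2\ln\Gamma}{\Gamma^2}+\frac{512}{\Gamma^2}\sum_{n\ge1}\frac1{n^2}.\qquad∎$$

## IV. Application to specific ensembles

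### A. Ensembles covered, and sharpness

**The ensembles of [1].** The chiral Rosenzweig–Porter ensemble is homogeneous, and so is the chiral Anderson ensemble with periodic boundaries. The ensembles with power-law and exponential decay are homogeneous when $|k-l|$ is measured around a ring. Theorem 1 then covers all four, for every value of their parameters with $\sigma>0$.

**Dyson's chain.** Let $C_{kk}$ and $C_{k,k+1}$ be identically distributed on a ring, with all other elements zero. In the limit $N\to\infty$, $\Gamma^2\mathcal N(e)$ tends to a positive constant as $e\to0$ [2,3]. The exponent 2 in eq. (9) is therefore optimal.

**An inhomogeneous chain.** Take a real bidiagonal $C$ with zero means and $h_{kk}=1$. Let $h_{k,k+1}$ equal $1/2$ and $2$ on alternating stretches of length $r$, with $N$ a multiple of $2r$.

In each period, solve $C_{kk}\psi_k+C_{k,k+1}\psi_{k+1}=0$ on the first $2r-1$ sites and put $\psi=0$ elsewhere. Then $\ln|\psi_k|$ is a random walk with drift $\frac12\ln2$ on the first stretch and $-\frac12\ln2$ on the second. By the law of large numbers, $\|C\psi\|\le2^{-r/4}\|\psi\|$ with probability tending to one as $r\to\infty$.

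The vectors $\psi$ of different periods have disjoint supports, and so do their images $C\psi$. The min–max principle gives $\mathcal N(2^{-r/4})\ge1/(4r)$ for large $r$. This is of order $1/\Gamma$, so homogeneity cannot be dropped from Theorem 1.

### B. Dependence on dimension

Theorem 1 allows a stack of uncoupled chains, so any improvement must use connectivity. Let $\mathcal V\subset\mathbb Z^d$ be a finite set that contains $0$ and generates $\mathbb Z^d$ as a group. Label the rows and columns by the cells of the torus $(\mathbb Z/L)^d$. A **connected lattice ensemble** is defined by two conditions:

- $C_{kl}=0$ unless $l-k\in\mathcal V$.
- For $v\in\mathcal V$, the element $C_{k,k+v}$ has a non-constant Gaussian law that depends only on $v$.

The chiral Anderson ensemble of [1] is of this type when its intra-cell and inter-cell disorder strengths are nonzero, for any mean hopping. So is nearest-neighbour Gaussian hopping on the hypercubic, honeycomb and diamond lattices.

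**Theorem 2.** *For every connected lattice ensemble in $d$ dimensions there are constants $c$ and $\Gamma_0$, depending on $\mathcal V$ and on the hopping laws, such that for $\Gamma=\ln(1/e)\ge\Gamma_0$,*

$$\limsup_{L\to\infty}\mathcal N_L(e)\le c\,\frac{(\ln\Gamma)^{(d+1)/2}}{\Gamma^{1+d/2}} . \tag{11}$$

*In particular, for $d\ge3$ the left side is $o(\Gamma^{-2})$, so there is no Dyson singularity.*

Appendix C gives the proof. The idea is that connectivity prevents the surface of Lemma 2 from varying by much more than $r$ across a typical cube of side $r$. To accuracy $\Gamma$, the surface is then specified by about $N/\Gamma^d$ numbers, and this count replaces the entropy $S_n$ of section III.

The Gaussian form enters Theorems 1 and 2 only through finite variance, the density bound in Lemma 2 and the small-ball inequality in appendix B. All three hold for log-concave laws [17,18]. Both theorems therefore extend to independent log-concave components, such as box distributions, with homogeneity required of the laws.

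### C. Eigenvalues of the block

Because eq. (9) is uniform in the means, it also applies to $C-z$ for complex $z$. Let $C$ be a fixed translation-invariant Gaussian ensemble of finite range on $(\mathbb Z/L)^d$, with $\sigma>0$.

For large $L$, the moments $N^{-1}\mathrm{Tr}[(C-z)^\dagger(C-z)]^p$ have means independent of $L$ and at most $(cp)^p$. Their variances are $O(1/N)$. The singular value distribution of $C-z$ therefore converges in probability to a deterministic limit. By eq. (9) and the second moment, $\ln e$ is uniformly integrable for the mean distributions.

These two properties imply, by Girko's Hermitization lemma ([19], Lemma 4.3), that the distribution of the complex eigenvalues of $C$ converges in probability to a deterministic measure. This includes the periodic Hatano–Nelson model with Gaussian potential in every dimension. Its one-dimensional case was treated in [20].

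## V. Conclusion

Among homogeneous chiral Gaussian ensembles with a square block, no choice of means, variances or geometry accumulates levels at the band centre faster than Dyson's chain, up to a factor $\ln\Gamma$. On the connected lattices of section IV.B with $d\ge3$, the accumulation is strictly slower.

Three questions remain open. We do not know whether the factor $\ln\Gamma$ in eq. (9) is needed; it comes from the union bound over minors. In $d=2$ our bounds reach Dyson's exponent but do not pass it, and they remain far above the predictions of [5,6]. Finally, we make no claim that the exponent $1+d/2$ is optimal.

## Appendix A: Proof of Lemma 1

Call a polynomial in $x_1,y_1,\dots,x_m,y_m$ *admissible* if:

1. it is affine in each variable, with nonnegative coefficients and a positive constant term;
2. each monomial contains as many $x$'s as $y$'s;
3. it does not vanish when all variables have positive real part.

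The polynomial (3) is admissible. For the third property, write it as $\det x\,\det(x^{-1}+W^\dagger yW)$ and note that the last matrix has a positive definite Hermitian part.

Write an admissible polynomial as

$$p=A+Bx_m+B'y_m+Dx_my_m,$$

where $A,B,B',D$ are polynomials in the remaining variables.

**Step 1: $BB'\le AD$ when the remaining variables are positive.** By property 2, $p$ is unchanged under $x\to\omega x$, $y\to y/\omega$. Let $\operatorname{Im}x_m>0$ and $\operatorname{Im}y_m<0$. Taking $\omega=\exp(-i\vartheta)$ with $\vartheta$ slightly below $\pi/2$ moves all variables into the right half-plane. Hence $p\neq0$ at such a point.

Suppose $BB'>AD$. Then $B'>0$, and $p$ vanishes at $x_m=i$, $y_m=-(A+iB)/(B'+iD)$. There

$$\operatorname{Im}y_m=\frac{AD-BB'}{|B'+iD|^2}<0,$$

which is a contradiction.

**Step 2: $A+\eta D$ is admissible.** Only property 3 needs proof, and only for $m>1$. Let the remaining variables have positive real part. Letting $x_m=y_m\downarrow0$, Hurwitz's theorem shows that $A$ has no zeros in this domain. At each point of the domain, factor

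$$1+\frac{B+B'}A\,z+\frac DA\,z^2=(1+\alpha z)(1+\alpha'z).$$

The left side has no zeros with $\operatorname{Re}z>0$, so $\operatorname{Re}\alpha\ge0$ and $\operatorname{Re}\alpha'\ge0$. In particular $\operatorname{Re}[(B+B')/A]\ge0$ throughout the domain.

Suppose $A+\eta D=0$ at some point. There $\alpha\alpha'=-1/\eta$, which forces $\operatorname{Re}\alpha=\operatorname{Re}\alpha'=0$. By the minimum principle, $\operatorname{Re}[(B+B')/A]$ vanishes identically. Evaluating at positive points gives $B+B'\equiv0$. Then $\alpha'=-\alpha$, so $\alpha\alpha'=|\alpha|^2\ge0$, a contradiction.

**Step 3: elimination.** For positive values of the remaining variables, step 1 and $2\sqrt{AD}\le A+D$ give

$$\inf_{t>0}p\big|_{x_m=\eta t,\;y_m=\eta/t}=A+2\eta\sqrt{BB'}+\eta^2D\le(1+\eta)(A+\eta D).$$

By step 2, this can be repeated until no variables remain. Starting from the polynomial (3), only the monomials with $I=J$ survive, each with weight $\eta^{|I|}$. With $t_m=\exp(2\phi_m)$, the infimum over all $t_m$ is $Z_W(\eta)$. This proves eq. (4). ∎

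## Appendix B: Proof of Lemma 3

We use the Carbery–Wright inequality [17]: a nonzero polynomial $P\ge0$ of degree at most two in a log-concave random vector satisfies

$$\mathrm{Prob}[P\le\epsilon\langle P\rangle]\le\kappa_1\sqrt\epsilon,$$

with an absolute constant $\kappa_1$. The same inequality for higher degree shows that $\ln P$ in Lemma 3 is integrable.

Let $\langle\cdot\rangle_j$ denote the average over row $j$ alone. For almost every value of the other rows, $P$ is a nonzero polynomial of degree at most two in the components of row $j$. The inequality above and Markov's inequality give, conditionally on the other rows,

$$\mathrm{Prob}\big[\,|\ln P-\ln\langle P\rangle_j|>t\,\big]\le(1+\kappa_1)\exp(-t/2).$$

Hence $Y_j=\ln P-\langle\ln P\rangle_j$ has $\langle Y_j\rangle_j=0$, and $\langle\exp(|Y_j|/4)\rangle_j$ is bounded by an absolute constant. Taylor's formula gives $\langle\exp(\lambda Y_j)\rangle_j\le\exp(\kappa_0\lambda^2)$ for $|\lambda|\le1/8$.

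Now reveal the rows in order. The $j$-th martingale increment of $\ln P$ is the average of $Y_j$ over rows $j+1,\dots,N$. By Jensen's inequality it obeys the same exponential bound, conditionally on rows $1,\dots,j-1$. Multiplying the $N$ bounds gives eq. (7). ∎

## Appendix C: Proof of Theorem 2

Rescale $C$ so that every hopping element has a component of variance at least one. This shifts $\Gamma$ by a constant. Below, $c,c',c_1$ are positive constants depending only on the ensemble; $c$ and $c'$ may change from line to line.

Let $r$ be a large integer. We first work on the torus of side $\ell=r^{d+2}$, with $N=\ell^d$ and $K=9\ln N$. Partition it into $N/r^d$ cubes $Q$ of side $r$.

**Step 1: the surface.** Mark all $M=|\mathcal V|N$ hopping elements. By eq. (6) and Chebyshev's inequality, the following event $\Omega$ has probability tending to one as $r\to\infty$: all $|C_{kl}|\le N$, and $\|\mathcal G^\phi\|\le N^5$ for some $\phi$.

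On $\Omega$, let $f(l)$ be the minimum of $\phi$ over the marked elements of column $l$, and $g(k)$ its maximum over those of row $k$. Then

$$|G_{lk}|\le N^5\exp[f(l)-g(k)]\ \ \text{for all }k,l,\qquad f(k+v)\le g(k)\ \ \text{for }v\in\mathcal V. \tag{C1}$$

Adding a constant to $\phi$, we may assume $f(0)=0$.

Let $\hat C_{kl}=\exp[f(l)-g(k)]\,C_{kl}$. By eq. (C1), $\|\hat C^{-1}\|\le N^6$. The elements of $\hat C$ with $g(k)-f(l)>K$ form a matrix of norm at most $N^2\exp(-K)=N^{-7}$. Deleting them leaves an invertible matrix, whose determinant must have a nonzero term. So there is a bijection $\pi$ from rows to columns with

$$\pi(k)-k\in\mathcal V,\qquad g(k)\le f(\pi(k))+K . \tag{C2}$$

**Step 2: its mean slope.** For $v\in\mathcal V$, the numbers $g(k)-f(k+v)$ are nonnegative. Their sum over $k$ is $\sum g-\sum f$, which is at most $KN$ by eq. (C2). Comparing $v$ with $0\in\mathcal V$ gives $\sum_k|f(k+v)-f(k)|\le2KN$. Since $\mathcal V$ generates $\mathbb Z^d$,

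$$\sum_k|f(k+v)-f(k)|\le cKN|v|\qquad\text{for all }v\in\mathbb Z^d . \tag{C3}$$

**Step 3: its oscillation on cubes.** Every finite nonempty $U\subset\mathbb Z^d$ satisfies

$$|U\pm\mathcal V|\ge|U|+c'|U|^{1-1/d}. \tag{C4}$$

Indeed, the Loomis–Whitney inequality gives a coordinate vector $v$ with $|(U+v)\setminus U|\ge|U|^{1-1/d}$. The function $v\mapsto|(U+v)\setminus U|$ is even and subadditive. It is therefore at least $c'|U|^{1-1/d}$ on one of the generators.

Fix a column $l$ and define

$$U_0=U_0'=\{l\},\qquad U_{j+1}=\pi(U_j-\mathcal V),\qquad U'_{j+1}=\pi^{-1}(U'_j)+\mathcal V .$$

By eqs. (C1) and (C2), $f\ge f(l)-jK$ on $U_j$, and $f\le f(l)+jK$ on $U_j'$. For $j\le r$, these sets lie within distance $cr\ll\ell$ of $l$, so eq. (C4) applies to them. Iterating it gives $|U_r|,|U_r'|\ge c'r^d$.

Let $Q^*$ be the $cr$-neighbourhood of a cube $Q$, let $f_Q$ be the mean of $f$ on $Q^*$, and let $\delta_Q=\sum_{Q^*}|f-f_Q|$. Averaging over $U_r$ and over $U_r'$ shows that

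$$|f(l)-f_Q|\le Kr+c\,r^{-d}\delta_Q\qquad\text{for }l\in Q .$$

We have $\delta_Q\le r^{-d}\sum_{l,l'\in Q^*}|f(l)-f(l')|$, and the sets $Q^*$ have bounded overlap. So eq. (C3) gives $\sum_Q\delta_Q\le cKNr$. Consequently,

$$\frac{r^d}N\sum_Q\Big(\max_Qf-\min_Qf\Big)\le cKr . \tag{C5}$$

**Step 4: a finite family of coarse surfaces.** For functions $u$ on rows and $u'$ on columns, let

$$F(u,u')=\ln\sum_{|I|=|J|}\exp[u(I)+u'(J)]\;|\det C^{IJ}|^2,\qquad F_0=\ln|\det C|^2 .$$

By eqs. (2) and (3),

$$F(u,u')-F_0=\ln\det\big[1+\exp(u)\,G^\dagger\exp(u')\,G\big]\le\sum_{k,l}\exp(u_k+u_l')\,|G_{lk}|^2 . \tag{C6}$$

On $\Omega$, choose on each cube $Q$ the constant values

$$u=\big\lfloor2\min_Qf-K\big\rfloor,\qquad u'=\big\lfloor-2\max_Qf-K\big\rfloor .$$

Since $f(k)\le g(k)$, we have $u_k\le2g(k)-K$ and $u_l'\le-2f(l)-K$. Eqs. (C1) and (C6) then give $F(u,u')-F_0\le N^{12}\exp(-2K)\le1$.

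By eq. (C5), the spatial means obey $\bar u+\bar u'\ge-c_1Kr$. By eq. (C3), $|u|,|u'|\le N^3$ for large $r$. Let $\mathcal U$ be the deterministic family of all integer-valued pairs that are constant on cubes and satisfy these two bounds. With $\lambda=(r^{-d}\ln N)^{1/2}$, we have $\lambda\le1/8$ and $\ln|\mathcal U|\le7\lambda^2N$ for large $r$.

**Step 5: averaging.** Put $R=(\kappa_0+8)\lambda N$. By Lemma 3 and a union bound, $F_0$ and all $F(u,u')$ with $(u,u')\in\mathcal U$ lie within $R$ of their means, with probability tending to one. For large $r$ this event intersects $\Omega$. Hence some fixed pair in $\mathcal U$ satisfies

$$\langle F(u,u')\rangle\le\langle F_0\rangle+2R+1 .$$

The function $\langle F(u,u')\rangle$ is convex, being an average of logarithms of sums of exponentials. It is also invariant under translations of the torus. Averaging the pair over all translations therefore cannot increase it, and this replaces $(u,u')$ by the constants $(\bar u,\bar u')$. The equality in eq. (C6) now gives

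$$\Big\langle\sum_j\ln\Big[1+\frac{\exp(-c_1Kr)}{e_j^2}\Big]\Big\rangle\le2R+1 .$$

Given a large $\Gamma$, take the largest $r$ with $c_1Kr\le\Gamma$. Since $K$ is proportional to $\ln r$, this $r$ is of order $\Gamma/\ln\Gamma$. Every level $e_j\le\exp(-\Gamma)$ contributes at least $\Gamma$ to the sum, and all terms are nonnegative. Therefore

$$\mathcal N_\ell(e)\le\frac{2R+1}{N\Gamma}\le c\,\frac{(\ln\Gamma)^{(d+1)/2}}{\Gamma^{1+d/2}} .$$

**Step 6: infinite volume.** Cut $\lfloor L/\ell\rfloor^d$ disjoint cubes of side $\ell$ from the torus of side $L$. Delete all elements not inside one of them, and close each cube into a torus with new independent elements. This changes $O(L^d/\ell+\ell L^{d-1})$ elements and leaves $O(\ell L^{d-1})$ cells unused.

A perturbation of rank $q$ changes the number of singular values below $e$ by at most $q$. Hence

$$\limsup_{L\to\infty}\mathcal N_L(e)\le\mathcal N_\ell(e)+c/\ell .$$

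Since $\ell=r^{d+2}$, the last term is negligible, and eq. (11) follows. ∎
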